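# Lower and Upper Bounds for On-Line Packing of Bursty Connections

Claude

*Autonomous unpublished manuscript*

**Abstract**

In stochastic bin-packing, independent random items with values in $[0,1]$ (the rates of bursty connections) are assigned to unit bins (links) so that each bin overflows with probability at most $p$. For on-off items, Kleinberg, Rabani and Tardos gave an on-line algorithm with asymptotic competitive ratio $O\big(\sqrt{\log p^{-1}/\log\log p^{-1}}\big)$. We ask how far this guarantee can be improved, and whether it extends to other distributions.

For on-off items, we show that as $p\to0$ the best asymptotic ratio lies between $(\log\log p^{-1})^{1/2-o(1)}$ and $O((\log\log p^{-1})^2)$. The lower bound holds for every randomized on-line algorithm, so no constant ratio is possible. The upper bound is achieved by the original algorithm, whose guarantee we thus improve exponentially.

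For high-low items, which take one of two positive values, the best ratio is $\Theta(p^{-1/2})$, with or without randomization. The same holds for arbitrary distributions. This second lower bound relies on an exact bin capacity and on arbitrarily small low rates.

## 1 Introduction

**Motivation and previous work.** A link can carry many more bursty connections than their peak rates suggest, provided that a rare overflow is acceptable. Kleinberg, Rabani and Tardos [11] modeled this as bin-packing with random items. Since connections arrive over time and are costly to move, their algorithms for on-off sources work on-line.

Let $p$ be the allowed overflow probability and $B^*$ the optimal number of bins. Their algorithm for the unrelaxed problem, which we call the *KRT algorithm*, uses at most
$$O\left(\sqrt{\frac{\log p^{-1}}{\log\log p^{-1}}}\right)B^*+O(\log p^{-1})$$
bins. They showed that its ratio is $\Omega(\log\log\log\log p^{-1})$ and suggested that the analysis might be tightened. They also obtained ratio $O(\epsilon^{-1})$ when the bin size or the overflow probability is relaxed by a parameter $\epsilon$. For $n$ high-low sources they gave an off-line $O(\log p^{-1}\log n)$-approximation.

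Later work gave off-line approximation schemes for special distributions or relaxed constraints [8, 13], and constant on-line ratios for Gaussian and related models [4, 5]. Kanas and Rzadca [10] gave an on-line algorithm for on-off items with explicit constants, and noted that no ratio independent of $p$ was known. Lower bounds of $\Omega(p^{-1/2})$ are known for algorithms that represent each item by one number [11] and for Any-Fit algorithms [10]. The KRT algorithm escapes both. We know of no earlier lower bound that grows as $p\to 0$ and applies to all on-line algorithms.

**Problems studied in this paper.** An *item* is a random variable with values in $[0,1]$, and distinct items are independent. An *on-off* item of type $(q,s)$ equals $s$ ("is on") with probability $q$ and equals $0$ otherwise. A *high-low* item takes one of two positive values. A set of items is *feasible* if its sum exceeds $1$ with probability at most $p$. We assume $0<p\le\frac12$.

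An on-line algorithm knows $p$. It receives the distributions one at a time and assigns each item irrevocably to a bin, keeping all bins feasible. It has *(asymptotic) ratio* $c$ if on every fixed input the number $B$ of bins it uses satisfies $\mathrm E[B]\le cB^*+a$. Here $a$ may depend on $p$ and other fixed parameters, but not on the input. Our lower bounds place no limit on running time.

### 1.1 Our Results

**On-off items.** For sufficiently small $p$, every randomized on-line algorithm has ratio
$$\Omega\left(\frac{(\log\log p^{-1})^{1/2}}{(\log\log\log p^{-1})^{5/2}}\right)$$
(Theorem 3.3). The same proof shows that the ratio $O(\epsilon^{-1})$ for the relaxed problems cannot be replaced by an absolute constant.

In the other direction, the KRT algorithm uses only $O((\log\log p^{-1})^2)B^*+O(\log p^{-1})$ bins (Theorem 4.4). The best on-line ratio is therefore $(\log\log p^{-1})^{\Theta(1)}$; we do not determine the exponent. We also raise the lower bound for the KRT algorithm itself to $\Omega(\log\log p^{-1}/\log\log\log p^{-1})$ (Theorem 2.4).

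**Other distributions.** With exact capacity and no lower limit on the low rates, every randomized on-line algorithm for high-low items has ratio at least $p^{-1/2}/24$ (Theorem 5.1). If peak rates are at most $1/k$ for an integer $k$, and $p\le 2^{-k}$, the bound is $p^{-1/(k(k+1))}/24$.

First Fit, applied to one number per item, has ratio $O(p^{-1/2})$ for arbitrary items (Theorem 5.2). So for high-low and arbitrary items, no on-line algorithm beats a single effective bandwidth by more than a constant factor in the worst case. This contrasts with load balancing, where the on-line guarantee of [11] carries over from on-off items to arbitrary ones.

### 1.2 Connections with Unit Fractions and On-Line Coloring

Our on-off results rest on a correspondence between overflow and sums of unit fractions. Items with coprime denominators already appear in [11, Theorem 4.15]. We add a converse: denominators linked by a chain of large common factors cannot share a bin efficiently. This lets us embed a version of the on-line coloring adversary of Halldórsson and Szegedy [9]. Coloring adversaries were used for vector packing by Azar et al. [1], and in the asymptotic setting by Balogh, Epstein and Levin [3].

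For the upper bound, we need a multiset of unit fractions with large total to have a subsum very close to $1$. Erdős and Graham [7] posed this question for approximation from below. Korsky [12] recently proved that a large total $K$ gives a gap of at most $\exp(-c\sqrt{K\log K})$. Overflow requires approximation from above, so we prove the statement we need in full. The strategy is Korsky's, building on Croot [6]: merge equal fractions, form a random subsum, and control its Fourier transform by counting divisors. We use a nonnegative transform and a different count, which shortens the argument but gives a bound weaker than his by a logarithmic factor.

The high-low construction uses nested intervals of exponents, as in the adaptive adversaries of [2, 3]. Here the choices are made at random, independently of the algorithm.

## 2 Preliminary Results and Examples

We write $L=\ln p^{-1}$. Asymptotic statements are for sufficiently small $p$.

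**Claim 2.1**

*(a) If independent events have total probability at least $2y$, where $0<y\le\frac34$, then with probability more than $y$ at least one occurs.*

*(b) If independent events have total probability at most $\lambda$, then the probability that at least $k$ occur is at most $(e\lambda/k)^k$.*

*(c) A feasible set has total expectation less than $4$.*

*Proof.* For (a), the probability is at least $1-e^{-2y}$, which exceeds $y$ on $(0,\frac34]$ by concavity. For (b), the union bound gives $\lambda^k/k!$. For (c), a sum of items with mean $\mu\ge4$ has variance at most $\mu$. By Chebyshev's inequality it is at most $1$ with probability at most $\mu/(\mu-1)^2<\frac12$. ∎

**Items that encode fractions.** Fix an integer $M\ge2$ with $4M^3\le L$, and let $\gamma=1/(4M)$. For a divisor $k\ge2$ of $M$, a *$k$-item* is an on-off item of type
$$\left(p^{(1-\gamma)/k},\ \frac{1+\gamma}{k}\right).$$
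Its *denominator* is $k$ and its *share* is $1/k$. Let $R(S)$ be the total share of a set $S$ of such items. Call $S$ *exact* if $R(S)=1$.

**Lemma 2.2** *If $S$ has an exact subset, then its sum is at least $1+\gamma$ with probability more than $p$. Otherwise its sum exceeds $1$ with probability at most $p^{1+\gamma}$.*

*Proof.* All items of an exact subset are on with probability $p^{1-\gamma}$, and their sizes add up to $1+\gamma$.

Suppose there is no exact subset. Then $S$ has fewer than $k$ items of each denominator $k$, so $|S|\le M^2$. If the sizes of $T\subseteq S$ add up to more than $1$, then $R(T)>1-\gamma$. As $R(T)$ is a multiple of $1/M$ other than $1$, we get $R(T)\ge1+4\gamma$. So all of $T$ is on with probability at most $p^{(1-\gamma)(1+4\gamma)}\le p^{1+2\gamma}$. There are at most $2^{M^2}\le p^{-\gamma}$ choices of $T$. ∎

**Lemma 2.3** *Suppose the distinct denominators in $S$ are pairwise coprime, and each denominator $k$ occurs at most $k-1$ times. Then $S$ has no exact subset.*

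*Proof.* Suppose $\sum_k n_k/k=1$ with $0\le n_k<k$. Multiplying by the product of the denominators and reducing modulo $k$ shows that $k$ divides $n_k$. So every $n_k$ is $0$, a contradiction. ∎

**The KRT algorithm.** Let $N=\lfloor\log_2p^{-1}\rfloor+1$. An item of type $(q,s)$ is *small* if $s\le1/\log_2p^{-1}$. Any other item has a *class* $k=\lfloor1/s\rfloor+1$, so that $2\le k\le N$ and $s>1/k$. The algorithm runs First Fit on each of the following groups, using separate bins for each group.

- Small items, with total expectation at most $\frac16$ per bin.
- For each $k$, items of class $k$ with $q\ge p^{1/k}$, with at most $k-1$ items per bin.
- For each $k$, items of class $k$ with $q<p^{1/k}$, with total probability at most $kp^{1/k}/e$ per bin. An item that exceeds this limit by itself gets its own bin.

These bins are feasible [11, Lemmas 4.1 and 4.2], by a Chernoff bound and Claim 2.1(b).

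**Theorem 2.4** *On on-off items, the KRT algorithm has ratio $\Omega(\log\log p^{-1}/\log\log\log p^{-1})$.*

*Proof.* Let $x=\frac15\ln L$, and let $M$ be the product of the primes up to $x$. Since $M\le4^x$, we have $4M^3\le L$ for small $p$. Take an arbitrarily large integer $D$, and present $D(k-1)$ $k$-items for each prime $k\le x$. By Lemmas 2.2 and 2.3 these fit in $D$ bins.

A $k$-item has class $k$ and probability above $p^{1/k}$. So the algorithm uses $D$ bins for each of the $\Omega(x/\log x)$ primes. ∎

## 3 A Lower Bound for On-Off Items

An algorithm could handle the last example by mixing classes. We now show that it cannot decide on-line which classes to mix. The first step is a converse to Lemma 2.3.

**Lemma 3.1** *Let $k_1,\dots,k_r$ be distinct denominators, with $r\le n$, whose prime factors are all at least $n^3$. Join two of them if they have a common prime factor, and suppose the resulting graph is connected. If the $k_j$-items of $S$ have total share $w_j\ge1/n$ for each $j$, and $\sum_jw_j\ge2$, then $S$ has an exact subset.*

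*Proof.* If some $w_j\ge1$ we are done. Otherwise put $x_j=w_j/\sum_iw_i$, so that $n^{-2}\le x_j\le w_j/2$.

Choose a rooted spanning tree. For each non-root vertex $j$, let $g_j$ be a prime dividing both $k_j$ and the denominator of its parent. Let $y_j$ be the sum of the $x_i$ over the subtree of $j$, rounded down to a multiple of $1/g_j$. At the root, let $y_j=1$. Define
$$z_j=y_j-\sum_{i\text{ a child of }j}y_i .$$
Then $\sum_jz_j=1$, and $z_j$ is a multiple of $1/k_j$.

The difference $z_j-x_j$ consists of at most $n$ rounding errors, each at most $n^{-3}$. Hence $0\le z_j\le2x_j\le w_j$. Taking $z_jk_j$ of the $k_j$-items for each $j$ gives an exact subset. ∎

**The input.** Let $n=2^d$ be large. There are $n$ rounds and $4d$ colors. Independently for each round $t$, choose a uniformly random set $A_t$ of $2d$ colors, and then a uniformly random color $c_t\in A_t$. Rounds $s<t$ are *adjacent* if $c_s\notin A_t$. Rounds of the same color are never adjacent.

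Fix distinct primes $g_{s,t}\in[n^3,2n^3]$ for $1\le s\le t\le n$. These exist by the prime number theorem. Let $M$ be their product, so that
$$\ln(4M^3)\le13n^2\ln n. \tag{1}$$
We will choose $n$ so that $4M^3\le L$. Define
$$k_t=\prod_{u\ge t}g_{t,u}\ \cdot\prod_{\substack{s<t\\ s\text{ adjacent to }t}}g_{s,t}.$$
The $k_t$ are distinct, and two of them have a common prime factor exactly when their rounds are adjacent.

In round $t$ we present $D(k_t-1)$ $k_t$-items, where $D$ is arbitrarily large. These items depend only on $A_t$ and $c_1,\dots,c_{t-1}$.

**Bounding the on-line packing.** Fix a deterministic algorithm. Round $t$ is *heavy* in a bin if its items have total share at least $1/n$ there. It is a *founder* of the bin if it is heavy there and is adjacent to no earlier round that is heavy there. Both properties are settled at the end of round $t$. Let $F$ be the number of pairs consisting of a bin and one of its founders.

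**Lemma 3.2** $\mathrm E[F]\le(2d+1)\,\mathrm E[B]$.

*Proof.* For a bin, let $C$ be the set of colors of its founders before round $t$. Round $t$ can be a founder only if $C\subseteq A_t$. Call such a founder *early* if $|C|<d$, and *late* otherwise.

Condition on the choices of all previous rounds and on $A_t$. This determines the bins of which $t$ is an early founder, while $c_t$ is still uniform on $2d$ colors. So for each such bin, $C$ grows with probability at least $\frac12$. Early founders can enlarge $C$ at most $d$ times per bin. Hence the expected number of early pairs is at most $2d\,\mathrm E[B]$.

Now condition only on the previous rounds. A bin with $|C|\ge d$ is already open, and satisfies $C\subseteq A_t$ with probability at most $2^{-d}=1/n$. Summing over the $n$ rounds, the expected number of late pairs is at most $\mathrm E[B]$. ∎

We state the theorem so that it also covers the relaxed problems of [11].

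**Theorem 3.3** *Let $\epsilon\ge0$, and suppose $\Lambda=\min\{\ln p^{-1},\epsilon^{-1}\}$ is sufficiently large (with $\Lambda=\ln p^{-1}$ if $\epsilon=0$). Consider any randomized on-line algorithm that packs on-off items in bins of size $1+\epsilon$ with overflow probability at most $p$. Against the optimum for bin size $1$ and overflow probability $p^{1+\epsilon}$, its ratio is*
$$\Omega\left(\frac{(\log\Lambda)^{1/2}}{(\log\log\Lambda)^{5/2}}\right).$$

*Proof.* Let $n=2^d$ be the largest power of two with $13n^2\ln n\le\ln\Lambda$. By (1), we have $4M^3\le L$ and $\epsilon<\gamma$. The input distribution does not depend on the algorithm, so we may condition on the algorithm's random bits.

Off-line, use $D$ bins for each color, each holding $k_t-1$ items from every round $t$ of that color. By Lemmas 2.2 and 2.3, each bin overflows with probability at most $p^{1+\epsilon}$. So the optimum is at most $4dD$.

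By Lemma 2.2, no bin of the algorithm has an exact subset. In any one bin, the rounds that are not heavy contribute share at most $1$. The heavy rounds split into connected components under adjacency. By Lemma 3.1 each component contributes less than $2$, and its earliest round is a founder.

The whole input has share at least $nD/2$, so $nD/2\le B+2F$. Lemma 3.2 gives
$$\mathrm E[B]\ge\frac{nD}{2(4d+3)}\ge\frac{nD}{14d}.$$
Letting $D\to\infty$, the ratio is at least $n/(56d^2)$. Finally, $n=\Theta\big(\sqrt{\log\Lambda/\log\log\Lambda}\big)$ and $d=\Theta(\log\log\Lambda)$. ∎

## 4 An Upper Bound for On-Off Items

The preceding examples use multisets of unit fractions with no subsum equal to or slightly above $1$. We first bound the total of any such multiset, and then apply the bound to arbitrary on-off items.

### 4.1 Sums of Unit Fractions

For a multiset $A$ of positive integers, write $R(A)=\sum_{k\in A}1/k$. In this subsection $N\ge100$ is any integer and $\ell=\ln N$.

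**Proposition 4.1** *There is an absolute constant $C$ such that every finite multiset $A$ of integers in $[2,N]$ with $R(A)\ge C\ell^2$ has a sub-multiset $A'$ with $1\le R(A')\le1+1/N$.*

We begin with two reductions. Whenever a prime $g$ divides $k$ and there are $g$ copies of $k$, replace them by one copy of $k/g$. This preserves $R(A)$ and creates no new subsums. If the integer $1$ appears, we are done. So we may assume that the multiplicity $m_k$ of each $k$ is smaller than its least prime factor $g(k)$. Writing $h(k)=k/g(k)$, the *mass* $w_k=m_k/k$ then satisfies
$$w_k<1/h(k)\le1. \tag{2}$$

Next, set
$$K=32\ell,\qquad r_k=\left\lfloor\min\left\{\frac{m_k}2,\frac{k}{3K}\right\}\right\rfloor,\qquad H_k=\frac{k}{r_k+1}.$$
Discard every $k$ with $r_k<5$. Such a $k$ has $m_k\le9$ or $k<15K$, so the discarded mass is at most $9\ell+15K$. From now on $k$ ranges over the remaining denominators. For large $C$, their total mass $W$ is at least $C\ell^2/2$.

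Say that $k$ is *resonant* at a real number $t$ if some positive multiple $j$ of $k$ has $|t-j|<H_k$.

**Lemma 4.2** *For every $t\in[0,N^3]$, the denominators resonant at $t$ have total mass $O(\ell^2)$, with a constant independent of $C$.*

*Proof.* The multiple $j$ is at most $N^4$. Since $H_k<\max\{3K,\,2k/m_k\}$, there are two cases.

*Case 1: $|t-j|<3K$.* There are $O(\ell)$ such integers $j$. Fix one, and let $g_1<\dots<g_\omega$ be its prime factors, so that $g_i\ge i+1$. If $k\mid j$ and $g(k)=g_i$, then all prime factors of $h(k)$ are among $g_i,\dots,g_\omega$. By (2),
$$\sum_{k\mid j}w_k\le\sum_{i=1}^{\omega}\prod_{a=i}^{\omega}\left(1-\frac1{g_a}\right)^{-1}\le\sum_{i=1}^{\omega}\frac{\omega+1}{i}=O(\ell),$$
where the last step uses $(\omega+1)!\le j\le N^4$. This case contributes $O(\ell^2)$.

*Case 2: $|t-j|<2k/m_k$.* Write $g=g(k)$, $h=h(k)$ and $j=ah$, so that $g\mid a$. Let $\delta=|t/h-a|$ and $i=\lfloor\delta\rfloor+1$. Then $\delta<2g/m_k\le g$, so $i\le g$. The same inequality gives $\delta w_k<2/h$, and together with (2) this yields $w_k\le4/(ih)$.

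Given $i$ and $h$, there are at most two possible values of $a$. Each has $O(\ell/\ln 2i)$ prime factors that are at least $i$. So there are $O(\ell/\ln2i)$ choices of $g$, and hence of $k$.

All prime factors of $h$ lie in $[i,N]$. Mertens' theorem states that the product of $(1-1/g)^{-1}$ over primes $g\le x$ is $\Theta(\ln 2x)$ for $x\ge1$. So for a given $i$, the sum of $1/h$ over the possible $h$ is $O(\ell/\ln2i)$. This case contributes
$$O\left(\sum_{i\ge1}\frac{\ell^2}{i\,(\ln 2i)^2}\right)=O(\ell^2).\qquad∎$$

*Proof of Proposition 4.1.* We construct a random subsum that lies in $(1,1+1/N)$ with positive probability.

Let $V_k$ be the sum of two independent uniform elements of $\{0,\dots,r_k\}$, so that $V_k\le m_k$. The Fourier transform of $(V_k-r_k)/k$ is
$$\phi_k(t)=\mathrm E\left[e^{2\pi\mathrm i\,t(V_k-r_k)/k}\right]=\left(\frac{\sin((r_k+1)\pi t/k)}{(r_k+1)\sin(\pi t/k)}\right)^2\in[0,1].$$
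Since $|\sin(\pi t/k)|\ge2\,\mathrm{dist}(t,k\mathbb Z)/k$, we have $\phi_k(t)\le\frac14$ whenever $\mathrm{dist}(t,k\mathbb Z)\ge H_k$.

Let $T$ be a median of the $H_k$ by mass, so that each of the conditions $H_k\le T$ and $H_k\ge T$ holds for mass at least $W/2$. Note that $1\le T\le N$. Let $t\in[T,N^3]$. Every $k$ that has $H_k\le T$ and is not resonant at $t$ satisfies $\phi_k(t)\le\frac14$. By Lemma 4.2, these $k$ have mass at least $W/4$ when $C$ is large.

*The random part.* Form a set $J$ by including each $k$ independently with probability $Kw_k/W$, which is at most $1$. Let $\phi=\prod_{k\in J}\phi_k$. Then $\mathrm E|J|=K$, and for $t\in[T,N^3]$,
$$\mathrm E[\phi(t)]=\prod_k\left(1-\frac{Kw_k}{W}\big(1-\phi_k(t)\big)\right)\le e^{-3K/16}=N^{-6}.$$
By Markov's inequality we can fix $J$ so that
$$|J|\le3K\qquad\text{and}\qquad\int_T^{N^3}\phi(t)\,dt\le3N^{-3}. \tag{3}$$
Let $Z=\sum_{k\in J}V_k/k$. Its mean $\mu=\sum_{k\in J}r_k/k$ is at most $1$, and $|Z-\mu|\le\mu$. The transform of $Z-\mu$ is $\phi$. In particular, $\phi(t)=\mathrm E[\cos2\pi t(Z-\mu)]\ge\frac12$ for $0\le t\le\frac16$.

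*The fixed part.* Let $\eta=1/(2N)$. The denominators outside $J$ with $H_k\ge T$ have mass at least $W/2-3K\ge2$. Each satisfies $k=(r_k+1)H_k\ge6T$. Adding their fractions one at a time, we find a subsum $b$ such that
$$y=1+\eta-\mu-b\quad\text{satisfies}\quad0\le y\le\frac1{6T}.$$
Every value of $Z+b$ is a subsum of $A$. It lies in $(1,1+1/N)$ exactly when $|Z-\mu-y|<\eta$.

*Hitting the interval.* The function $\Delta(u)=\max\{0,1-|u|/\eta\}$ has transform $\widehat\Delta(t)=\eta\left(\frac{\sin\pi\eta t}{\pi\eta t}\right)^2$. By Fourier inversion,
$$\mathrm E[\Delta(Z-\mu-y)]=2\int_0^\infty\widehat\Delta(t)\,\phi(t)\cos(2\pi ty)\,dt .$$
We split the integral into three ranges.

- On $[0,T]$ the cosine is at least $\frac12$, so the integrand is nonnegative. On $[0,\frac16]$ the integrand is at least $\eta/8$. This range contributes at least $\eta/48$.
- By (3), the range $[T,N^3]$ contributes at most $3\eta N^{-3}$ in absolute value.
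- The range beyond $N^3$ contributes at most $\int_{N^3}^\infty\eta(\pi\eta t)^{-2}dt\le\eta/N$ in absolute value.

Since $N\ge100$, the expectation is positive. So some value of $Z+b$ lies in $(1,1+1/N)$. ∎

### 4.2 The Analysis of the Algorithm

We return to $N=\lfloor\log_2p^{-1}\rfloor+1$, for which $\frac12\le p^{1/N}\le\frac34$. Give a small item the *weight* $w(X)=\mathrm E[X]$. Give an item of class $k$ and probability $q$ the weight
$$w(X)=\frac{\min\{1,\,qp^{-1/k}\}}{k}.$$

**Lemma 4.3** *Every feasible set of on-off items has total weight $O(\ln^2N)$.*

*Proof.* Small items contribute less than $4$, by Claim 2.1(c).

In class $k$, lower each probability that exceeds $p^{1/k}$ to $p^{1/k}$. This preserves both feasibility and weight. Split the class greedily into *blocks* of total probability between $2p^{1/k}$ and $3p^{1/k}$, leaving a remainder below $2p^{1/k}$. If there are $m_k$ blocks, the class has weight at most $(3m_k+2)/k$. Let $A$ contain $m_k$ copies of each $k$. The total weight is then at most $4+3R(A)+2\ln N$.

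Suppose $R(A)\ge C\ln^2N+6$. Applying Proposition 4.1 four times gives four disjoint collections of blocks, each with reciprocal sum in $[1,1+1/N]$.

By Claim 2.1(a), a block of class $k$ contains an item that is on with probability at least $p^{1/k}$. So for each collection, all of its blocks contain such an item with probability at least $p^{1+1/N}\ge p/2$. This event causes overflow, because items of class $k$ have size strictly greater than $1/k$.

The four events are independent and have total probability at least $2p$. By Claim 2.1(a) the overflow probability exceeds $p$, a contradiction. ∎

**Theorem 4.4** *On on-off items, the KRT algorithm uses at most $O((\log\log p^{-1})^2)\,B^*+O(\log p^{-1})$ bins.*

*Proof.* In terms of weight, the three kinds of groups have bin limits $\frac16$, $\frac{k-1}{k}$ and $\frac1e$. Under First Fit, any two bins of one group therefore have combined weight more than $\frac16$. So all but at most one bin of each group have weight more than $\frac1{12}$. There are at most $2N$ groups, and by Lemma 4.3 the input has total weight $O(\ln^2N)B^*$. ∎

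## 5 Other Distributions

The KRT algorithm succeeds because it can put different kinds of on-off items in different bins. A high-low item consists of a steady part and a burst, and these must be packed together. In the following input, a few items have a steady part that makes their bin much less useful for all later items. Which items these are becomes clear only after they are packed.

**Theorem 5.1** *Let $k\ge1$ be an integer, $p\le2^{-k}$, and $\epsilon\ge0$. Consider any randomized on-line algorithm that packs high-low items with values in $(0,1/k]$ in bins of size $1$ with overflow probability at most $p$. Against the optimum for overflow probability $p^{1+\epsilon}$, its ratio is at least*
$$\frac1{24}\,p^{\frac{1+\epsilon}{k+1}-\frac1k}.$$
*For $k=1$ and $\epsilon=0$ this is $p^{-1/2}/24$.*

*Proof.* Put
$$y=p^{1/k},\qquad z=p^{(1+\epsilon)/(k+1)},\qquad z'=p^{(1+\epsilon)/k},\qquad\sigma=\frac{z'}{10k},\qquad q=\sigma ky .$$
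Note that $q\le y\le\frac12$ and $z'\le z$.

*The input.* Let $n>2k$. Mark each index $t\in\{1,\dots,n\}$ independently with probability $\sigma$. Start with the interval $[a_1,b_1]=[1,\,1+2^{n+1}]$, and let $u_t$ be the midpoint of $[a_t,b_t]$. The next interval is $[u_t,b_t]$ if $t$ is marked, and $[a_t,u_t]$ otherwise. Set
$$\lambda_t=n^{-u_t},\qquad\tau_t=n^{-a_t-1}.$$
Item $t$ is *high*, with value $1/k-\tau_t$, with probability $q$. Otherwise it has value $\lambda_t$. Its distribution depends only on the marks of earlier items. We use three facts.

(i) We have $\sum_t\lambda_t\le1/k$, since every $u_t\ge2$.

(ii) If $s$ is marked and $t>s$, then $a_t\ge u_s$. Hence $\tau_t\le\lambda_s/n$.

(iii) If $s$ is unmarked, then $u_s\ge b_{n+1}=a_{n+1}+2\ge a_t+2$ for every $t$. Hence $\lambda_s\le\tau_t/n$ for every $t$.

*The off-line packing.* By (i), no set overflows unless at least $k$ of its items are high. By (iii), a set of unmarked items needs at least $k+1$.

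Pack the unmarked items $\lfloor z/(e\sigma y)\rfloor$ to a bin, and the marked items $\lfloor z'/(e\sigma y)\rfloor$ to a bin. Both numbers are at least $1$. The total probability of being high is at most $kz/e$ in a bin of the first kind, and at most $kz'/e$ in a bin of the second kind. By Claim 2.1(b), every bin overflows with probability at most $p^{1+\epsilon}$. The expected number of bins is at most
$$\frac{2en\sigma y}{z}\left(1+\frac{\sigma z}{z'}\right)+2\le\frac{6n\sigma y}{z}+2. \tag{4}$$

*The on-line packing.* Condition on the algorithm's random bits. Call an item *fresh* if it is placed in a bin, possibly a new one, that holds no earlier marked item. Whether item $t$ is fresh is independent of whether it is marked. Each bin has at most one item that is both fresh and marked. So the expected number of fresh items is at most $\mathrm E[B]/\sigma$.

Now consider the items placed in a bin after its first marked item $s$. If $k$ of them are high, then by (ii) the load is at least $1-k\lambda_s/n+\lambda_s>1$. Suppose there were at least $3/\sigma$ such items. Their total probability would be at least $3ky$. As $q\le y$, we could form $k$ disjoint blocks, each of total probability at least $2y$. By Claim 2.1(a), the bin would overflow with probability more than $y^k=p$.

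So each bin has fewer than $3/\sigma$ items that are not fresh. It follows that $n\le4\,\mathrm E[B]/\sigma$. Comparing with (4) and letting $n\to\infty$, the ratio is at least $z/(24y)$. ∎

The low rates in this input are doubly exponentially small in $n$, and the argument does not apply when the bin size is relaxed. For exact capacity, the case $k=1$, $\epsilon=0$ is tight up to a constant factor.

**Theorem 5.2** *For items with arbitrary distributions on $[0,1]$, there is a deterministic on-line algorithm that uses at most $36\,p^{-1/2}B^*+1$ bins.*

*Proof.* Run First Fit with capacity $1$ on the numbers
$$\beta(X)=\min\left\{1,\ \frac{2\Pr[X>\frac12]}{p}+\frac{2\,\mathrm E[X]}{\sqrt p}\right\}.$$

We first check feasibility. An item with $\beta(X)=1$ shares its bin only with items that are almost surely $0$. In any other bin, the probability that some item exceeds $\frac12$ is at most $p/2$, and the total expectation is at most $\sqrt p/2$. If no item exceeds $\frac12$ and the sum $Y$ exceeds $1$, then
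$$\sum_{i\ne j}X_iX_j\ge Y^2-Y/2>\tfrac12 .$$
The left side has expectation at most $p/4$, so this event has probability at most $p/2$. Hence the bin is feasible.

Next let $S$ be any feasible set, and put $b(X)=\min\{\Pr[X>\frac12],\,p/2\}$. If $\sum_{X\in S}b(X)\ge5\sqrt p$, we can split $S$ into two parts, each with sum at least $2\sqrt p$. By Claim 2.1(a), both parts then contain an item exceeding $\frac12$ with probability more than $p$, which contradicts feasibility. Together with Claim 2.1(c), this gives
$$\sum_{X\in S}\beta(X)\le\frac2p\cdot5\sqrt p+\frac{2}{\sqrt p}\cdot4=\frac{18}{\sqrt p}.$$
First Fit uses at most $2\sum_X\beta(X)+1$ bins, and the theorem follows. ∎

**Corollary 5.3** *With exact capacity, the best on-line ratio is $\Theta(p^{-1/2})$ for high-low items and for arbitrary items, with or without randomization.*

For on-off items, the exponent of $\log\log p^{-1}$ in the best ratio remains open between $\frac12$ and $2$. We also do not know whether any on-line algorithm is asymptotically better than the KRT algorithm.
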